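# A SHARP DIMENSION THRESHOLD FOR SECOND-ORDER SYMMETRIC DUALITY AT REGULAR SOLUTIONS OF MULTIOBJECTIVE FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order dual of a fractional program depends on how each objective is written as a quotient. We determine how far this freedom can extend weak duality for Mond–Weir type symmetric pairs with a common weight vector and $k$ smooth ratios on $\mathbb R^n\times\mathbb R^m$, where $n,m\ge k$. Put $\delta_k(d)=\max\{0,\binom{d-k+2}{3}-k(d-k)\}$. If $\delta_k(n)+\delta_k(m)\ge k$, then for generic data no way of writing the ratios gives both weak duality and a regular common solution (one with zero direction vectors, nonsingular Hessians and independent gradients). If $\delta_k(n)+\delta_k(m)<k$, we construct a nonempty open set of data for which some way of writing them gives both.

## 1. Introduction

Symmetric dual programs go back to Dorn [6] and to Dantzig, Eisenberg and Cottle [5]. Chandra, Craven and Mond [4] treated one ratio, Weir [16] treated several, and Yang, Wang and Deng [17] added support functions. Second-order duals were proposed by Mangasarian [13] and Mond [14], and were developed in symmetric form by Bector and Chandra [2] and by Hou and Yang [10]. Ojha [15] joined these two lines. He stated weak duality for a second-order multiobjective fractional pair under pseudoinvexity, and strong duality under an additional Hessian condition and a linear independence condition. Higher-order versions are due to Ying [18] and to Kaur and Sharma [12].

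These papers give sufficient conditions for duality. The closest work on its limitations that we know is that of Zălinescu [19], who reduced many notions of second-order generalized convexity to simple intrinsic conditions, and the corrections of particular duality theorems in [1, 11]. That work leaves open whether a better hypothesis could cover a large class of problems.

We answer this question by examining the conclusion of the weak duality theorem itself. For a fractional pair such as that of [15], one must allow for the replacement of $f_i/g_i$ by $(\rho_if_i)/(\rho_ig_i)$ with $\rho_i>0$. This leaves the objectives unchanged but alters the second-order programs, and it can restore weak duality. Define

$$\delta_k(d)=\max\Big\{0,\ \binom{d-k+2}{3}-k(d-k)\Big\},\qquad d\ge k .$$

Consider the smooth data for which some such replacement and some weight vector give weak duality and a regular common solution, for the pair formulated in Section 3. Our main result (Theorems 3.3 and 3.4) is that, in the Whitney topology, this set

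- is meagre if $\delta_k(n)+\delta_k(m)\ge k$;
- has nonempty interior if $\delta_k(n)+\delta_k(m)<k$.

Thus, whatever generalized convexity is assumed, the theory of regular solutions can cover an open set of problems only if

$$\max(n,m)\le k-1+\sqrt{6k}.$$

This bound is sharp for every $k$. The denominators are essential for attaining it: without them, the corresponding set is meagre unless $n=m=k\le2$.

The obstruction is a cubic form, which also occurs in the presence of support functions (Theorem 3.2). For smooth data, changing the denominators changes this form by an element of an ideal generated by $k$ linear and $k$ quadratic forms. The threshold then comes from a theorem of Hochster and Laksov [9]. Theorem 3.5 shows that, under a second-order saddle condition and with one direction vector in each program, membership in this ideal is the only obstruction to local strong duality.

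## 2. Notations and preliminaries

Inequalities between vectors are componentwise, $e$ is a vector of ones, and $|\cdot|$ is the Euclidean norm. For a symmetric matrix $M$ we write $M[a]=a^TMa$. Throughout, $n,m\ge k\ge1$. The linear independence conditions below cannot hold otherwise.

**Definition 2.1.** The support function of a nonempty compact convex set $C$ is $S(x|C)=\max\{x^Tw:w\in C\}$.

**Definition 2.2.** In a vector minimization problem, a feasible point with value $\bar l$ is *weakly efficient* if no feasible value satisfies $l<\bar l$. It is *properly efficient* [7] if there is $M>0$ such that, whenever a feasible value has $l_i<\bar l_i$, some $j$ satisfies $\bar l_i-l_i\le M(l_j-\bar l_j)$. The word *locally* restricts the comparison to a neighbourhood in the space of all variables. For maximization the inequalities are reversed.

**Definition 2.3.** *Data* are pairs $(f,g)$ of $C^\infty$ maps $\mathbb R^n\times\mathbb R^m\to\mathbb R^k$. A *rescaling* replaces each $(f_i,g_i)$ by $(\rho_if_i,\rho_ig_i)$, where $\rho_i>0$ is $C^\infty$. The space of data carries the Whitney $C^\infty$ topology, in which it is a Baire space [8]. A property is *generic* if it holds on a residual set.

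**Definition 2.4.** Fix a base point $(\bar x,\bar y)$ and put $\zeta=x-\bar x$, $\xi=y-\bar y$. Let $\psi^{(j)}(\xi)$ be the term of degree $j$ in the Taylor expansion of $\psi(\bar x,\cdot)$ at $\bar y$. Let $\psi^{[j]}(\zeta)$ be the corresponding term for $\psi(\cdot,\bar y)$ at $\bar x$. Define

$$\mathcal T\psi(x,y)=\psi(x,y)-\xi^T\nabla_y\psi(x,y)+\tfrac12\nabla_{yy}\psi(x,y)[\xi],$$

and let $\mathcal T^*$ be the same operator in the first variable.

Thus $\mathcal T\psi(x,y)$ is the value at $\bar y$ of the quadratic Taylor polynomial of $\psi(x,\cdot)$ centred at $y$. Taylor's theorem gives

$$\mathcal T\psi(x,y)=\psi(x,\bar y)+O\Big(|\xi|^3\max_{0\le s\le1}|\nabla_y^3\psi(x,\bar y+s\xi)|\Big).\tag{1}$$

Since $\mathcal T$ multiplies a form of degree $j$ in $\xi$ by $(j-1)(j-2)/2$, near the base point we also have

$$\mathcal T\psi(x,y)=\psi(x,\bar y)+\psi^{(3)}(\xi)+3\psi^{(4)}(\xi)+O(|\zeta||\xi|^3+|\xi|^5).\tag{2}$$

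We use the basic dimension theory of semialgebraic sets [3, Ch. 2] and the following two published results.

**Theorem A** (Thom; see [8, Ch. II, Theorem 4.9]). *Let $\Sigma$ be a submanifold of the jet space $J^3(\mathbb R^d,\mathbb R^{d'})$ of codimension greater than $d$. The 3-jet of a generic smooth map lies in $\Sigma$ at no point.*

**Theorem B** (Hochster and Laksov [9]). *For $k$ quadratic forms in $N$ complex variables, chosen from a nonempty Zariski open set, the cubic forms in the ideal that they generate form a space of dimension $\min\{kN,\binom{N+2}{3}\}$.*

A nonzero polynomial cannot vanish on a nonempty open set of real points. Hence the conclusion of Theorem B also holds over $\mathbb R$ for a dense set of real $k$-tuples.

## 3. Symmetric duality

Let $C_i,E_i\subset\mathbb R^n$ and $D_i,H_i\subset\mathbb R^m$ be nonempty compact convex sets. Fix a weight $\lambda>0$ with $e^T\lambda=1$, and put

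$$F_i=f_i(x,y)+S(x|C_i)-y^Tz_i,\qquad G_i=g_i(x,y)-S(x|E_i)+y^Tr_i,$$
$$F_i^*=f_i(u,v)-S(v|D_i)+u^Tw_i,\qquad G_i^*=g_i(u,v)+S(v|H_i)-u^Tt_i .$$

**Primal (FP).** Minimize $l=(l_1,\dots,l_k)$, where

$$l_i=\frac{F_i-\frac12\nabla_{yy}f_i[a_i]}{G_i-\frac12\nabla_{yy}g_i[b_i]},\tag{3}$$

subject to $x\ge0$, $z_i\in D_i$, $r_i\in H_i$ and

$$c:=\sum_{i=1}^k\lambda_i\big\{\nabla_yF_i+\nabla_{yy}f_i\,a_i-l_i(\nabla_yG_i+\nabla_{yy}g_i\,b_i)\big\}\le0,\qquad y^Tc\ge0.\tag{4}$$

**Dual (FD).** Maximize $L=(L_1,\dots,L_k)$, where

$$L_i=\frac{F_i^*-\frac12\nabla_{uu}f_i[p_i]}{G_i^*-\frac12\nabla_{uu}g_i[q_i]},\tag{5}$$

subject to $v\ge0$, $w_i\in C_i$, $t_i\in E_i$ and

$$c^*:=\sum_{i=1}^k\lambda_i\big\{\nabla_uF_i^*+\nabla_{uu}f_i\,p_i-L_i(\nabla_uG_i^*+\nabla_{uu}g_i\,q_i)\big\}\ge0,\qquad u^Tc^*\le0.\tag{6}$$

Positivity of the numerators and denominators in (3) and (5) is part of feasibility. *Weak duality* means that no feasible values satisfy $l\le L$ and $l\ne L$.

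In the *free* version of the pair, the directions $a_i,b_i,p_i,q_i$ are independent variables. In the *tied* version, $a_i=b_i=a$ and $p_i=q_i=p$ for all $i$. Between them lie the choice $a_i=a$, $b_i=b$ of [15] and the choice $a_i=b_i$, which is the second-order case of [18]. We prove the negative half of the main result for the tied version and the positive half for the free version. The threshold is therefore the same for all of these choices.

Two points in the printed formulation of [15] require interpretation. The direction vectors are missing from the Hessian terms of the constraints, and we have inserted them in the standard way. Also, the quadratic term in the denominator has a plus sign in the statement of the programs and a minus sign in the proof of weak duality. We use the minus sign. With the plus sign, weak duality already fails for $f=1$, $g=1+y^2$: at the origin, $a=b>0$ gives the primal value $1/(1+b^2)$, while the dual value is $1$.

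Consider a feasible point of (FP) with zero directions and value $\bar l$. Put

$$\varphi_i=F_i-\bar l_iG_i,\qquad \Phi=\sum_i\lambda_i\varphi_i .\tag{7}$$

We call the point *regular* if, at that point,

**(I)** $\nabla_{yy}\Phi$ is nonsingular;

**(II)** $\nabla_y\varphi_1,\dots,\nabla_y\varphi_k$ are linearly independent.

We then write $K_y$ for the orthogonal complement of these gradients, so $\dim K_y=m-k$. Regular points of (FD) and the space $K_x$ are defined in the same way, using the first variable. These are the customary nondegeneracy hypotheses of strong and converse duality. The variant of (I) used in [15] is treated in the Remark after Theorem 3.5.

**Lemma 3.1.** *Let the base point and $\bar l\in\mathbb R^k$ be arbitrary, and define $\Phi$ by (7). If (3) holds and $c$ is defined as in (4), then*

$$\sum_i\lambda_i(l_i-\bar l_i)\,\mathcal TG_i=\mathcal T\Phi+c^T\xi+W,\tag{8}$$

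*where*

$$W=-\tfrac12\sum_i\lambda_i\big\{\nabla_{yy}f_i[\xi+a_i]-l_i\nabla_{yy}g_i[\xi+b_i]\big\}.$$

*The same identity holds for (FD), with $\mathcal T^*$, $u-\bar x$ and the dual quantities.*

**Proof.** Expanding the last square shows that

$$\mathcal TF_i=\big(F_i-\tfrac12\nabla_{yy}f_i[a_i]\big)-\xi^T(\nabla_yF_i+\nabla_{yy}f_i\,a_i)+\tfrac12\nabla_{yy}f_i[\xi+a_i].$$

Subtract $l_i$ times the corresponding formula for $G_i$ and $b_i$. The first terms cancel by (3). Multiplying by $\lambda_i$ and summing gives (8). ∎

**Theorem 3.2. (Obstruction to Weak Duality)** *Let $(\bar x,\bar y,\bar z,\bar r)$, with zero directions and value $\bar l$, be a regular feasible point of (FP). Suppose that $\Phi^{(3)}$ does not vanish identically on $K_y$. Then, for small $s>0$, the tied program has feasible points with value $\bar l-s^3e$, which tend to the given point as $s\to0$.*

*In particular, the point is not locally weakly efficient, and weak duality fails if $\bar l$ is also a dual value. The corresponding statement holds for (FD), with $\Phi^{[3]}$, $K_x$ and $\bar l+s^3e$.*

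**Proof.** Keep $x,z,r$ fixed and put $\bar c=\nabla_y\Phi(\bar y)$. Consider the equations

$$F_i-l_iG_i-\tfrac12\nabla_{yy}(f_i-l_ig_i)[a]=0\quad(1\le i\le k),\qquad c=\bar c.\tag{9}$$

At $(y,a,l)=(\bar y,0,\bar l)$, their derivative with respect to $(y,a)$ is

$$(\xi,a)\longmapsto\big((\nabla_y\varphi_i^T\xi)_{i\le k},\ \nabla_{yy}\Phi\,(\xi+a)\big).$$

By (I) and (II), this map is a bijection from $K_y^\perp\times\mathbb R^m$ onto $\mathbb R^k\times\mathbb R^m$. It annihilates $(\tau,-\tau)$ for $\tau\in K_y$. By the implicit function theorem, (9) can be solved smoothly in terms of $l$ and the component $\tau$ of $\xi$ in $K_y$. The solution satisfies

$$\xi=\tau+O(|\tau|^2+|l-\bar l|),\qquad \xi+a=O(|\tau|^2+|l-\bar l|).$$

Let $\gamma=\sum_i\lambda_iG_i(\bar y)>0$. A nonzero real cubic form takes every real value, so some $\tau_0\in K_y$ has $\Phi^{(3)}(\tau_0)=-2\gamma$. Take $\tau=s\tau_0$ and $l=\bar l-s^3e$. Then $W=O(s^4)$. Since $\Phi(\bar y)=0$, formulas (2) and (8) give

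$$-\gamma s^3=-2\gamma s^3+\bar c^T\xi+O(s^4).$$

Thus $\bar c^T\xi>0$ for small $s>0$. Consequently $c=\bar c\le0$ and $y^Tc=\bar y^T\bar c+\bar c^T\xi>0$. The numerators and denominators remain positive by continuity, so the point is feasible.

For (FD), take $L=\bar l+s^3e$ and $\Phi^{[3]}(\tau_0)=2\gamma$. The same calculation gives $(u-\bar x)^Tc^*=-\gamma s^3+O(s^4)<0$. ∎

From now on, all the sets $C_i,D_i,E_i,H_i$ are $\{0\}$. A *common solution* is a point $(\bar x,\bar y)$ that is feasible for both programs with zero directions. Both values then equal $\bar l=h(\bar x,\bar y)$, where $h_i=f_i/g_i$. It is *regular* if it is regular for both programs. Under weak duality, a common solution is weakly efficient for both.

Put $\alpha_i=\lambda_ig_i(\bar x,\bar y)$. Since $\Phi=\sum_i\lambda_ig_i(h_i-\bar l_i)$, a point with $f,g>0$ is a common solution exactly when

$$\begin{aligned}&\bar x\ge0,\quad \nabla_x(\alpha^Th)\ge0,\quad \bar x^T\nabla_x(\alpha^Th)=0,\\ &\bar y\ge0,\quad \nabla_y(\alpha^Th)\le0,\quad \bar y^T\nabla_y(\alpha^Th)=0.\end{aligned}\tag{10}$$

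Condition (II) says that the linear forms $h_i^{(1)}$ are independent, and $K_y$ is their common kernel. Moreover,

$$\Phi^{(3)}=\sum_i\big\{\alpha_ih_i^{(3)}+\lambda_ig_i^{(1)}h_i^{(2)}+\lambda_ig_i^{(2)}h_i^{(1)}\big\}.\tag{11}$$

A form vanishes on $K_y$ exactly when it belongs to the ideal generated by the $h_i^{(1)}$. Theorem 3.2 therefore shows that regularity and local weak efficiency for (FP) imply

$$\sum_i\alpha_ih_i^{(3)}\in\big\langle h_1^{(1)},\dots,h_k^{(1)},h_1^{(2)},\dots,h_k^{(2)}\big\rangle ,\tag{12}$$

where the brackets denote the generated ideal. For (FD) they imply

$$\sum_i\alpha_ih_i^{[3]}\in\big\langle h_1^{[1]},\dots,h_k^{[1]},h_1^{[2]},\dots,h_k^{[2]}\big\rangle .\tag{13}$$

Conditions (10), (12) and (13) involve only $h$ and the ray of $\alpha$. Rescaling does not change $h$.

**Theorem 3.3. (Generic Failure of Weak Duality)** *Suppose that $\delta_k(n)+\delta_k(m)\ge k$. For generic data, there is no rescaling and no weight for which the tied pair has a regular common solution that is locally weakly efficient for both programs. In particular, weak duality fails for every rescaling and weight that admit a regular common solution.*

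*If $\delta_k(m)\ge k$, the same holds with regularity and local weak efficiency required for (FP) alone.*

**Proof.** Let $J$ be the open subset of $J^3(\mathbb R^{n+m},\mathbb R^{2k})$ on which $g>0$. The base point and the Taylor coefficients of $h$ and $g$ form smooth semialgebraic coordinates on $J$. Let $\Delta=\{\alpha>0:e^T\alpha=1\}$.

Define $Z\subset J\times\Delta$ by (10), (12), (13) and the independence of each of the families $(h_i^{(1)})$ and $(h_i^{[1]})$. By the Tarski–Seidenberg theorem, $Z$ is semialgebraic. We bound the dimension of its fibre over a fixed $\alpha$.

By (10), for each of the $n+m$ coordinates, either that coordinate of the base point or the corresponding partial derivative of $\alpha^Th$ is zero. Hence the base point and the first-order coefficients lie in a finite union of linear subspaces of codimension $n+m$.

Now fix the base point and all coefficients of order at most two, and put $N=m-k$. The linear map

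$$(h_1^{(3)},\dots,h_k^{(3)})\longmapsto\sum_i\alpha_ih_i^{(3)}\big|_{K_y}$$

is onto the space of cubic forms on $K_y$, which has dimension $\binom{N+2}{3}$. Condition (12) requires its value to be a combination of the $k$ forms $h_i^{(2)}|_{K_y}$ with linear coefficients. These combinations form a space of dimension at most $kN$. Thus (12) imposes at least $\delta_k(m)$ independent linear conditions. Likewise, (13) imposes at least $\delta_k(n)$ conditions on a disjoint set of coefficients.

Since $\dim\Delta=k-1$, we obtain

$$\dim Z\le\dim J+(k-1)-(n+m)-\delta_k(n)-\delta_k(m)<\dim J-(n+m).$$

The projection of $Z$ to $J$ is therefore a finite union of submanifolds of codimension greater than $n+m$. By Theorem A, the 3-jet of generic data avoids it.

A rescaling, a weight and a solution of the kind described in the theorem would give a point of $Z$ over the jet of the original data, because $h$ is unchanged and $\alpha$ can be normalized. This proves the first assertion. For the last assertion, omit (13) and the independence of the $h_i^{[1]}$ from the definition of $Z$. ∎

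**Theorem 3.4. (Weak and Strong Duality below the Threshold)** *Suppose that $\delta_k(n)+\delta_k(m)<k$. There is a nonempty open set of data, each member of which has a rescaling and a weight $\lambda$ with the following properties. The origin is a regular common solution, with some value $\bar l$, and*

$$\lambda^Tl\ \ge\ \lambda^T\bar l\ \ge\ \lambda^TL\tag{14}$$

*for all feasible values of the free pair. Consequently weak duality holds globally, and the origin is properly efficient for both programs.*

**Proof.** The base point is the origin throughout.

*Step 1: the central example.* In either variable put $\psi(y)=|y|^2+\sqrt{1+|y|^2}-1$. Define

$$g^0=1-\tfrac12|x|^2+\tfrac12|y|^2,\qquad \Phi^0=e^Tx+\psi(x)-e^Ty-\psi(y).$$

The function $\Phi^0$ has no cubic Taylor terms. With $\sigma=\sqrt{1+|y|^2}$, direct calculation gives

$$\omega(y):=-\mathcal T\psi(y)=\frac{(\sigma-1)^2(2\sigma+1)}{2\sigma^3}\ge\Big(1-\frac1\sigma\Big)^2\ge\frac{\min\{1,|y|^4\}}{16}.\tag{15}$$

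Let $K\subset\mathbb R^m$ be the common kernel of the $k$ independent forms $e^Ty,y_1,\dots,y_{k-1}$. Choose $k$ real quadratic forms on $K$ that satisfy the conclusion of Theorem B. By density we may take the last one positive definite. After a linear automorphism of $K$, we may take it to be $|y|^2$. Extend the others to forms $Q_1^{(2)},\dots,Q_{k-1}^{(2)}$ on $\mathbb R^m$. (If $m=k$, take them to be zero.) The space $V_y$ of cubic forms on $\mathbb R^m$, modulo those in the ideal

$$I_y=\big\langle e^Ty,\,y_1,\dots,y_{k-1},\,|y|^2,\,Q_1^{(2)},\dots,Q_{k-1}^{(2)}\big\rangle,$$

then has dimension $\delta_k(m)$. Construct $P_i^{[2]}$, $I_x$ and $V_x$ in the same way on $\mathbb R^n$.

By hypothesis, $\dim(V_x\oplus V_y)\le k-1$. Choose pairs of cubic forms $(P_i^{[3]},Q_i^{(3)})$, $i<k$, whose classes span $V_x\oplus V_y$. Put

$$U_i=x_i+P_i^{[2]}(x)+P_i^{[3]}(x)+y_i+Q_i^{(2)}(y)+Q_i^{(3)}(y)\quad(i<k),\qquad U_k=-\sum_{i<k}U_i .$$

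Let $\chi$ be smooth, compactly supported and equal to $1$ near the origin. Set

$$g_i^0=g^0,\qquad f_i^0=g^0+\Phi^0+\kappa\chi U_i .$$

Since $\nabla^2\psi\succeq2I$, we can fix $\kappa>0$ so small that $\nabla_{xx}f_i^0\succeq\frac34I$ and $\nabla_{yy}f_i^0\preceq-\frac34I$ everywhere.

For data near $(f^0,g^0)$, let $\bar l=h(0,0)$ and $\varphi_i=f_i-\bar l_ig_i$. Define the linear map

$$\Lambda(\lambda,A,B,A',B')=\Big(e^T\lambda,\ \sum_i\{\lambda_i\varphi_i^{[3]}+A_i'\varphi_i^{[2]}+B_i'\varphi_i^{[1]}\},\ \sum_i\{\lambda_i\varphi_i^{(3)}+A_i\varphi_i^{(2)}+B_i\varphi_i^{(1)}\}\Big).$$

Here $\lambda\in\mathbb R^k$, the $A_i(y)$ and $A_i'(x)$ are linear forms, and the $B_i(y)$ and $B_i'(x)$ are quadratic forms. The target consists of a real number, a cubic form in $x$ and a cubic form in $y$.

For the central example, $\varphi_i=\Phi^0+\kappa U_i$ near the origin, and we have three facts:

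- $\Lambda(e/k,0,0,0,0)=(1,0,0)$.
- Varying $A,B,A',B'$ gives all pairs of cubic forms in $I_x\times I_y$.
- Taking for $\lambda$ the $i$th unit vector minus $e/k$, where $i<k$, gives $(0,\kappa P_i^{[3]},\kappa Q_i^{(3)})$.

Hence $\Lambda$ is surjective for the central example.

*Step 2: rescaling nearby data.* Put

$$\|\theta\|=\sup_{x,y}\ (1+|x|+|y|)^2\max_{|\nu|\le4}|\partial^\nu\theta(x,y)|.$$

The data with $\|(f,g)-(f^0,g^0)\|\le\varepsilon$ form a Whitney neighbourhood of the central example. We show that they have the stated properties when $\varepsilon$ is small. All implied constants depend only on the choices in Step 1.

Rescaling by $1+\chi\pi_i$, where $\pi_i$ is a polynomial of degree at most two with coefficients $O(\varepsilon)$, keeps the data within $O(\varepsilon)$ of the central example. Using constant $\pi_i$, first arrange that $g_i(0,0)=1$.

The map $\Lambda$ of these data is within $O(\varepsilon)$ of the surjection in Step 1. Thus $\Lambda=(1,0,0)$ has a solution within $O(\varepsilon)$ of $(e/k,0,0,0,0)$. Use its first component $\lambda$ as the weight, and rescale by

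$$\rho_i=1+\chi\,(A_i+B_i+A_i'+B_i')/\lambda_i .$$

Denote the resulting data again by $(f,g)$. They are within $O(\varepsilon)$ of the central example and satisfy

$$g_i(0,0)=1,\quad \lambda=e/k+O(\varepsilon),\quad \bar l=e+O(\varepsilon),\quad \Phi^{(3)}=0,\quad \Phi^{[3]}=0.\tag{16}$$

Since $e^T\lambda=1$ and $\sum_iU_i=0$, we also have

$$\|\lambda^Tf-g^0-\Phi^0\|=O(\varepsilon).\tag{17}$$

At the origin, $\nabla_x\Phi=e+O(\varepsilon)$ and $\nabla_y\Phi=-e+O(\varepsilon)$, so the origin is a common solution. It is regular, because (I), (II) and their dual forms hold for the central example and are open conditions.

*Step 3: a point violating (14) must be near the origin.* For a feasible point of (FP), the Hessian bounds and $l>0$ give

$$W\ge\tfrac14\sum_i\lambda_i\big(|y+a_i|^2+l_i|y+b_i|^2\big).\tag{18}$$

Put $R=|x|+\omega(y)+W\ge0$. We have $|\mathcal T\theta|=O(\|\theta\|)$ on the whole space. Also $e^Tx\ge|x|$ for $x\ge0$, and $\psi(x)\ge|x|^2$. Hence (17) and Step 2 give

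$$\mathcal Tg_i\le1+O(\varepsilon),\qquad \mathcal T(\lambda^Tf)\ge1+|x|+\omega(y)-O(\varepsilon).$$

Apply Lemma 3.1 with $0$ in place of $\bar l$. Since $c^Ty\ge0$ and $l>0$,

$$(1+O(\varepsilon))\,\lambda^Tl\ge1+R-O(\varepsilon).$$

Therefore $\lambda^Tl\le\lambda^T\bar l$ implies $R=O(\varepsilon)$ and $l=O(1)$.

For (FD), the last term of (8) is $-W^*$, where

$$W^*\ge\tfrac14\sum_i\lambda_i\big(|u+p_i|^2+L_i|u+q_i|^2\big).$$

Put $R^*=|v|+\omega(u)+W^*$. Here

$$\mathcal T^*g_i\ge1-O(\varepsilon),\qquad \mathcal T^*(\lambda^Tf)\le1-|v|-\omega(u)+O(\varepsilon).$$

Since $u^Tc^*\le0$ and $L>0$, Lemma 3.1 gives

$$(1-O(\varepsilon))\,\lambda^TL\le1-R^*+O(\varepsilon).$$

Therefore $\lambda^TL\ge\lambda^T\bar l$ implies $R^*=O(\varepsilon)$ and $L=O(1)$.

*Step 4: the estimate near the origin.* Suppose that $\lambda^Tl\le\lambda^T\bar l$. By Step 3 and (15), we have $|x|\le R$, $|y|^4\le16R$ and $R=O(\varepsilon)$.

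By (18), $|a_i|^2+l_i|b_i|^2=O(|y|^2+W)$. Hence (3) gives $f_i-l_ig_i=O(|y|^2+W)$. On the other hand, $f_i-l_ig_i=\bar l_i-l_i+O(|x|+|y|)$. It follows that

$$|l-\bar l|=O(|y|+R).$$

The third derivatives of $g_i$ are $O(\varepsilon)$, so (1) gives

$$\mathcal Tg_i=1+O(|x|+\varepsilon|y|^3).$$

Near the origin, $\Phi-\Phi^0$ has $C^4$ norm $O(\varepsilon)$. By (16), its value and its third $y$-derivatives vanish at the origin. Thus (1) gives $\mathcal T(\Phi-\Phi^0)=O(\varepsilon(|x|+|y|^4))$, and so

$$\mathcal T\Phi\ge|x|+\omega(y)-O(\varepsilon R).$$

Substituting these three estimates into (8), we find

$$\lambda^T(l-\bar l)\ge R-O(\varepsilon R)-O\big((|y|+R)(|x|+\varepsilon|y|^3)\big)\ge\big(1-O(\varepsilon^{1/4})\big)R\ge0 .$$

This proves the first inequality in (14).

If $\lambda^TL\ge\lambda^T\bar l$, the same estimates apply with $(v,u,p_i,q_i,L,R^*)$ in place of $(x,y,a_i,b_i,l,R)$, now using $\mathcal T^*\Phi^0\le-|v|-\omega(u)$. They give

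$$\lambda^T(L-\bar l)\le-\big(1-O(\varepsilon^{1/4})\big)R^*\le0,$$

which proves the second inequality.

Finally, (14) implies weak duality because $\lambda>0$. An optimizer of a positively weighted sum is properly efficient [7, Theorem 1]. ∎

The next theorem applies to individual problems, in all dimensions $n,m\ge k$.

**Theorem 3.5. (Local Strong Duality)** *Let $(\bar x,\bar y)$ be a common solution that satisfies (II) for both programs. Suppose that $\sum_i\alpha_ih_i^{(2)}$ is negative definite on $K_y$ and that $\sum_i\alpha_ih_i^{[2]}$ is positive definite on $K_x$. Consider rescalings with $\rho_i(\bar x,\bar y)=1$. The following are equivalent.*

*(a) Conditions (12) and (13) hold.*

*(b) Some such rescaling makes the point regular and locally weakly efficient for both tied programs.*

*(c) Some such rescaling makes the point regular and locally properly efficient for both tied programs.*

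**Proof.** Clearly (c) implies (b), and (b) implies (a) by Theorem 3.2 and (11).

Assume (a). By rescaling, we may prescribe the germs of the $g_i$ arbitrarily, subject to their values at the base point. By (11), (12) and (13), there are linear forms $A_i,A_i'$ and quadratic forms $B_i,B_i'$ such that the choice

$$\lambda_ig_i=\alpha_i+A_i(\xi)+B_i(\xi)+A_i'(\zeta)+B_i'(\zeta)$$

gives $\Phi^{(3)}=0$ and $\Phi^{[3]}=0$.

Replace $(A_i,B_i)$ by $(A_i-\beta h_i^{(1)},\,B_i+\beta h_i^{(2)})$. This preserves $\Phi^{(3)}=0$ and subtracts $\beta\sum_i(h_i^{(1)})^2$ from $\Phi^{(2)}$. The subtracted form is positive semidefinite with kernel $K_y$, and $\Phi^{(2)}$ is negative definite on $K_y$. Hence $\Phi^{(2)}$ is negative definite on $\mathbb R^m$ for large $\beta$. The same operation with the opposite sign makes $\Phi^{[2]}$ positive definite. The point is now regular.

Next multiply all the germs $f_i,g_i$ by $1-M|\xi|^2-M|\zeta|^2$. This leaves the terms of $\Phi$ of degree at most two unchanged. Put $\bar c=\nabla_y\Phi(\bar x,\bar y)$ and $\bar c^*=\nabla_x\Phi(\bar x,\bar y)$. For large $M$ we obtain

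$$\Phi^{(3)}=-M|\xi|^2\bar c^T\xi,\quad \Phi^{(4)}\ge|\xi|^4,\qquad \Phi^{[3]}=-M|\zeta|^2\zeta^T\bar c^*,\quad \Phi^{[4]}\le-|\zeta|^4.\tag{19}$$

Consider feasible points of the tied primal that tend to the given point. They satisfy $c^T\xi=c^Ty-c^T\bar y\ge0$. Put

$$R=|\zeta|^2+|\xi|^4+|\xi+a|^2+c^T\xi .$$

By (10), $\zeta^T\bar c^*=x^T\bar c^*\ge0$. Thus there is $\mu>0$ such that $\Phi(x,\bar y)\ge\mu|\zeta|^2$ and $W\ge\mu|\xi+a|^2$ near the point.

The vector $c$ depends smoothly on $(x,y,a,l)$. It equals $\bar c+O(|\xi|^2)$ when $x=\bar x$, $a=-\xi$ and $l=\bar l$. Hence $|c-\bar c|=O(R^{1/2}+|l-\bar l|)$, and

$$|\Phi^{(3)}(\xi)|\le M|\xi|^2\big(c^T\xi+|c-\bar c||\xi|\big)=o(R)+o(|l-\bar l|).$$

The remainder in (2) is also $o(R)$, and $\lambda_i\mathcal Tg_i\to\alpha_i$. Therefore (2), (8) and (19) give, for some $\mu'>0$,

$$\alpha^T(l-\bar l)\ge\mu'R-o(|l-\bar l|)\ge-\tfrac12\sum_i\alpha_i|l_i-\bar l_i|$$

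in a sufficiently small neighbourhood. Rearranging,

$$\sum_i\alpha_i(\bar l_i-l_i)^+\le3\sum_i\alpha_i(l_i-\bar l_i)^+ ,$$

which implies local proper efficiency.

Interchanging the variables and replacing $f$ by $-f$ turns (FD) into (FP), apart from the sign of the numerators, which was not used. The second half of (19) therefore gives the assertion for (FD). ∎

**Remark.** In the strong duality theorem of [15], $\lambda$ is a variable of (FP). The Hessian hypothesis there is definiteness of

$$\nabla_{yy}\Phi-\sum_i\lambda_i\nabla_y(F_i/G_i)\,(\nabla_yG_i)^T .$$

Theorem 3.2 also holds in this setting. This matrix has the same quadratic form as $\nabla_{yy}\Phi$ on $K_y$, so $K_y\cap\ker\nabla_{yy}\Phi=\{0\}$. Treat $\lambda\in\mathbb R^k$ as a further unknown in (9). This adds the span of the $\nabla_y\varphi_i$ to the range of the second block of the derivative. The derivative is then surjective, and it still annihilates $(\tau,-\tau,0)$.

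The proof goes through with $\lambda(s)=\lambda+O(s^2)$, which can be normalized afterwards because (4) is homogeneous in $\lambda$. Hence local weak efficiency again implies (12), and the proof of Theorem 3.3 applies. When $\delta_k(m)\ge k$, generic smooth data thus have no rescaling with a common solution that satisfies these hypotheses and is locally weakly efficient for the variable-weight primal.

**Some Special Cases:**

**(i) The largest dimension.** With $N=m-k$, the inequality $\delta_k(m)<k$ reads $N(N+1)(N+2)<6k(N+1)$. This is equivalent to $(m-k+1)^2\le6k$. Since $\delta_k(k)=0$, the largest $m$ for which an open set of data can be covered is exactly $k-1+\lfloor\sqrt{6k}\rfloor$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|
| largest $m$ | 2 | 4 | 6 | 7 | 9 | 11 | 16 | 123 |

The two dimensions interact because the programs share their weights. For $k=6$, the pairs $(n,m)=(10,11)$ and $(11,10)$ lie below the threshold, but $(11,11)$ does not.

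**(ii) One ratio.** Let $k=n=1$, $m=3$ and

$$h=3+x+x^2-y_1-y_1^2+\sum_{j=2}^3\big(y_j-\exp(y_j-1)\big).$$

This function is strictly convex–concave, and the only solution of (10) is $\bar x=0$, $\bar y=(0,1,1)$. Here $K_y=\{\xi_1=0\}$. Condition (12) would require $\xi_2^2+\xi_3^2$ to divide $\xi_2^3+\xi_3^3$, which it does not. Thus weak duality fails for every smooth representation $h=f/g$, $g>0$, that satisfies (I) at this point.

**(iii) First-order programs.** If all directions are required to be zero, there is no threshold. Take data near

$$g_i=1,\qquad f_i=1+e^Tx+x_i+|x|^2-e^Ty-y_i-|y|^2,$$

and rescale so that $g_i\equiv1$. The $f_i$ remain convex–concave, and the origin is a regular common solution. The gradient inequalities, together with (4) and (6), give $\lambda^Tl\ge\lambda^Tf(x,v)\ge\lambda^TL$. When $\delta_k(n)+\delta_k(m)\ge k$, Theorem 3.3 applies to a residual subset of this same open set. The failure is therefore caused by the second-order terms.

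**(iv) Programs without denominators.** Let $g_i\equiv1$ and allow no rescaling. *Unless $n=m=k\le2$, a generic $f$ admits no weight for which the tied pair has both weak duality and a regular common solution.*

To prove this, suppose that both hold. Take $\zeta_0,\xi_0$ and $\theta\in\mathbb R^k$ with

$$f_i^{[1]}(\zeta_0)=f_i^{(1)}(\xi_0)=\theta_i\quad(1\le i\le k),\qquad\lambda^T\theta=0.$$

Solve (9) with $l=\bar l+s\theta+\eta s^3e$ and with $\tau$ equal to the component of $s\xi_0$ in $K_y$. Since $c$ is now independent of $l$, the solution has $\xi=s\xi_0+O(s^2)$ and $\xi+a=O(s^2)$. By (8),

$$\bar c^T\xi=\big(\eta-\Phi^{(3)}(\xi_0)\big)s^3+O(s^4).$$

Thus $l$ is a feasible value for small $s>0$ whenever $\eta>\Phi^{(3)}(\xi_0)$. Similarly, $\bar l+s\theta+\eta's^3e$ is a feasible dual value whenever $\eta'<\Phi^{[3]}(\zeta_0)$. Weak duality forces $\Phi^{(3)}(\xi_0)\ge\Phi^{[3]}(\zeta_0)$. Replacing $(\zeta_0,\xi_0,\theta)$ by its negative gives equality.

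By (II) for both programs, $\bar c\ne0$ and every $\xi_0\in\bar c^\perp$ has a partner $\zeta_0$. Hence $\Phi^{[3]}$ determines $\Phi^{(3)}$ on a hyperplane, which imposes at least $\binom{m+1}{3}$ independent linear conditions on the cubic coefficients. By symmetry there are at least $\binom{d+1}{3}$ such conditions, where $d=\max(n,m)$. This number is at least $k$ unless $d=k\le2$. The dimension count in the proof of Theorem 3.3, applied to jets of $f$, completes the proof.
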